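# On the Power of Ties: Instance-Optimal Elitist Hyper-heuristics for OneMax with Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

How close can a selection hyper-heuristic (SHH) come to the best possible use of its low-level heuristics when it does not know where the local optima are? We answer this question for elitist SHHs that use all the operators RLS$_k$, on the functions obtained from OneMax by deleting any set of non-optimal levels above $(1/2+\varepsilon)n$, where $\varepsilon>0$ is a constant. The class includes TwoRates and the classical and generalised Jump functions with gaps in this range. We first determine, up to lower order terms, the best expected runtime of an elitist algorithm that is tailored to the function and uses these operators. We then give a single parameter-free, comparison-based SHH that is within a factor $2+o(1)$ of this optimum on every function in the class. For $\varepsilon\le1/10$, no elitist SHH achieves a smaller constant. Our SHH keeps no archive and learns only from how often offspring tie with their parent. In contrast, every elitist SHH that learns only from its improvements, even with unlimited memory, loses a factor $\Omega(n^{1/3}/\log^4 n)$ on some function with at most one gap. This lower bound covers random gradient hyper-heuristics, stagnation detection, fast mutation and the flex-EA.

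*Keywords:* Hyper-heuristics, parameter control, multimodal optimisation, runtime analysis, instance optimality

## 1. Introduction

Selection hyper-heuristics (SHHs) decide during the run which low-level heuristic to apply next [1]. The natural yardstick for an SHH is therefore the best runtime that its low-level heuristics allow. For unimodal benchmarks this yardstick is well understood. Optimal choices of the Randomised Local Search operator RLS$_k$ are known for OneMax up to lower order terms [2]. On LeadingOnes, random gradient and reinforcement learning SHHs match the optimal leading constant for their heuristic sets [3, 4, 5].

For multimodal functions, each mechanism has been matched to a particular kind of gap. Fast mutation leaves the local optimum of Jump$_m$ at a price polynomial in $m$ [6]. Stagnation detection removes this price for small $m$ [7], but it can be polynomially slower than fast mutation once the gap is moved away from the optimum [8]. A combination of the two performs better on such functions, and is known to achieve the optimal time $(1+o(1))\binom nm$ on Jump$_m$ for $m=o(n)$ [9]. For landscapes with many gaps, the proposed remedy has been to remember successful operators, either in a radius memory [10] or in the archive of the flex-EA [11]. Krejca and Witt introduced the TwoRates function to demonstrate the value of the archive, and proved a bound of $O(n^{4.5})$ for it [11].

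Ma, Oliveto and Warwicker [12] then showed that TwoRates does not require an archive. Its gaps of length $2\log n$ are best crossed by flipping about $4\log n$ bits, and the same operator also crosses the shorter gaps. With a suitable learning period, the Generalised Random Gradient SHH (GRG) needs expected time $O(n^{4.17}\log n)$ when equipped with all $n$ operators. They also observed that one operator cannot serve gaps of both parities, and suggested using RLS$_k$ and RLS$_{k+1}$ together. Their work raises two general questions. If memory is not what an SHH needs in order to cross gaps of unknown lengths and positions, then what is? And is parity a real obstacle?

In this paper, we answer both questions for the class $\mathcal G_\varepsilon$ of functions obtained from OneMax by deleting any set of non-optimal levels above $(1/2+\varepsilon)n$. All algorithms considered are elitist, keep one solution and use the operators RLS$_k$. Let $\mathrm{OPT}(f)$ be the best expected runtime of such an algorithm that knows $f$ and always knows where it is. We first determine $\mathrm{OPT}(f)$ up to a factor $1+o(1)$ for every $f\in\mathcal G_\varepsilon$ (Theorem 2). The analysis also explains the finding of [12]: the best operator for jumping up a gap is the one that would typically fall back down it.

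Our main result is that one parameter-free SHH has expected runtime at most $(2+o(1))\,\mathrm{OPT}(f)$ on **every** $f\in\mathcal G_\varepsilon$ (Theorem 3). On TwoRates this gives $O(n^{3.67})$. The factor improves to $1+o(1)$ if all gaps end within distance $n/\log^5n$ of the optimum, which includes Jump$_m$ for all $m\le(1/2-\varepsilon)n$. For $\varepsilon\le 1/10$ the constant $2$ is optimal, and the reason is parity (Theorem 4). To the best of our knowledge, no algorithm was previously known to be within any constant factor of the optimum, even on the functions in $\mathcal G_\varepsilon$ with a single gap.

The new SHH forgets everything after each improvement. What it uses is the frequency of *ties*, that is, of offspring exactly as fit as their parent. Our last result shows that memory cannot replace this feedback. Every SHH that observes only its improvements and their sizes is slower than $\mathrm{OPT}(f)$ by a factor $\Omega(n^{1/3}/\log^4n)$ on some $f$ with at most one gap (Theorem 5). This applies to all the mechanisms of [3–7, 9–12], whatever their parameters.

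Several ingredients of our SHH come from earlier work. Increasing the mutation strength with the waiting time is the idea of stagnation detection [7], and a heavy-tailed safeguard was added to it in [9]. The pairing of $k$ with $k+1$ is from [12]. Inferring the level of a solution from offspring statistics goes back to the non-elitist black-box algorithms of Doerr, Doerr and Kötzing [13].

Section 2 defines the algorithms and functions. Section 3 identifies the best operator for a gap, and Section 4 determines $\mathrm{OPT}(f)$. Section 5 proves the upper and lower bounds with constant $2$. Section 6 treats SHHs that learn only from improvements, and Section 7 discusses limitations and open problems.

## 2. Preliminaries

The *level* of $x\in\{0,1\}^n$ is its number of one-bits $|x|_1$. The operator RLS$_k$ flips $k$ distinct bits chosen uniformly at random. Runtime is the number of fitness evaluations until the optimum is found. We write $\log$ for the binary logarithm.

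We fix $\varepsilon\in(0,1/2)$ and assume that $n$ is sufficiently large. Implicit constants and rates of convergence depend on $\varepsilon$ only.

### 2.1. The Hyper-heuristics

Every algorithm in this paper starts from a uniformly random solution. In each step it chooses $k\in[0..n]$, possibly at random, and applies RLS$_k$. It accepts strictly better offspring, rejects strictly worse ones, and may treat ties in any way. Every unary unbiased operator is a mixture of the RLS$_k$ [2], so standard bit mutation is included. We distinguish three kinds of algorithm by what the choice of $k$ may depend on.

- An *informed algorithm* may use $f$ and all solutions generated so far. We write $\mathrm{OPT}(f)$ for the infimum of the expected runtimes of informed algorithms.
- An *SHH* may use all previous operators and fitness values.
- An *improvement-driven SHH* may use all previous operators and *gains*. The gain of a step with parent $x$ and offspring $x'$ is $\max\{0,f(x')-f(x)\}$.

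Let $P_k(a,b)$ be the probability that RLS$_k$ moves from level $a$ to level $b$. The *cost* of this move is
$$c(a,b):=1/\max_kP_k(a,b),$$
and $\kappa(a,b)$ denotes the smallest maximising $k$. Let $q(a):=P_2(a,a)=\frac{2a(n-a)}{n(n-1)}$.

**Algorithm 1** Tie-Guided Hyper-heuristic (TG)

```
 1: Choose x uniformly at random; replace x by its complement if that is better
 2: for r = 1, 2, 3, ... do
 3:    τ ← 2^r;  m ← ⌈τ/r⌉;  w ← log²(r+1)
 4:    Explore: m times, draw k ∈ [1..n] with probability ∝ 1/k² and apply RLS_k
 5:    Probe: apply RLS_2 m times, and let N be the number of ties
 6:    â ← a level in [⌈n/2⌉..n−1] that minimises |q(â) − N/m|
 7:    W ← { d ∈ [1..n−â] : τ/w ≤ c(â, â+d) ≤ τw }
 8:    if N < τ^(1/3) or W = ∅ then k ← 1;  k' ← 1
 9:    else k ← κ(â, â + min W);  k' ← k if |W| = 1, and k' ← k+1 otherwise
10:    Aim: τ/2 times, apply RLS_k and then RLS_k'
All offspring are created from x. As soon as one is strictly better,
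it replaces x and the loop in line 2 restarts with r = 1.
```

We call one iteration of the loop a *period*. In each period, TG estimates its level from the ties, and then aims at the gap lengths whose cost is comparable to the time it has already waited. It does not know $\varepsilon$ and uses only fitness comparisons.

### 2.2. Multimodal Functions

Let $a_0:=\lceil(1/2+\varepsilon)n\rceil$. A function $f$ belongs to $\mathcal G_\varepsilon$ if there is a set $S$ with $[0..a_0]\cup\{n\}\subseteq S\subseteq[0..n]$ such that
$$f(x)=|x|_1\ \text{ if }|x|_1\in S,\qquad f(x)<0\ \text{ otherwise.}$$
We call $S$ the *support* of $f$. Consecutive elements $s<s'$ of $S$ with $s'-s\ge2$ form a *gap*, which *ends* at $s'$. The negative values are arbitrary. In our lower bound constructions they all equal $-1$.

TwoRates belongs to $\mathcal G_{1/5}$. It has gaps of alternating lengths $2\log n$ and $\log n$ between the levels $3n/4-\sqrt n$ and $3n/4$. Up to a monotone transformation of the fitness, Jump$_m$ has support $[0..n-m]\cup\{n\}$, and the generalised Jump functions of [8] have supports of the form $[0..a]\cup[b..n]$.

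### 2.3. Notation and Tools

Let $a<b$ with $a+b\ge n$, and put $d:=b-a$ and $D:=a+b-n$. To move from $a$ to $b$, an operator must flip $i$ one-bits and $d+i$ zero-bits for some $0\le i\le n-b$. With $k=d+2i$, $j:=n-b-i$ and $M:=n-k=D+2j$, we have
$$P_k(a,b)=\frac{\binom{n-a}{d+i}\binom ai}{\binom nk}=\frac{\binom ki\binom Mj}{\binom na}.\tag{1}$$
Let $\psi_d(K):=\frac{1-d^2/K^2}{1-1/K}$. If $P_k(a,b)>0$, then (1) gives
$$\frac{P_{k+2}(a,b)}{P_k(a,b)}=\frac{\psi_D(M)}{\psi_d(k+2)}\quad(\text{for }j\ge1),\tag{2}$$
$$\frac{P_k(a,b+2)}{P_k(a,b)}=\frac{k-d}{k+d+2}\cdot\frac{M-D}{M+D+2}.\tag{3}$$
If $P_k(a,b)=0$, then also $P_k(a,b+2)=0$. Counting the pairs of solutions at distance $k$ in two ways shows that
$$P_k(a,b)=\frac{P_k(b,a)}{R(a,b)},\qquad\text{where } R(a,b):=\binom na\Big/\binom nb.\tag{4}$$

We call $(a,b)$ *high* if $(1/2+\varepsilon)n\le a<b\le n$. For a high pair, define
$$\theta:=\frac{2b-n}n,\qquad k^*:=\frac d\theta,\qquad\sigma^2:=\frac{k^*(n-k^*)\,b\,(n-b)}{n^3}.$$
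Flipping $k$ bits on level $b$ loses $\theta k$ one-bits in expectation, so $k^*$ is the strength that typically falls from $b$ to $a$. We have $D=\theta(n-k^*)$, $\theta\ge2\varepsilon$, $k^*\le(1/2-\varepsilon)n$ and $\sigma^2=\Theta(d(n-b)/n)$.

We use two standard tools. Hoeffding's inequality [14] states that a hypergeometric variable with sample size $m$ deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/m}$. The additive drift theorem [15] states that a bounded non-negative potential that starts at $\Psi_0$, and decreases by at most $\delta$ per step in expectation, needs expected time at least $\Psi_0/\delta$ to reach zero.

For distributions on a finite set, let $\mathrm{TV}$ denote the total variation distance and let $H^2(P,Q):=\sum(\sqrt P-\sqrt Q)^2=2-2\sum\sqrt{PQ}$. The Hellinger distance $H$ is a metric, and $\mathrm{TV}\le H$. The next lemma is a simple instance of the Hellinger process method [16].

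**Lemma 1.** *Let $P$ and $Q$ be the laws of two random sequences of the same finite length over a finite set. Let $\eta_t$ be the squared Hellinger distance between the two conditional laws of the $t$-th entry given the previous ones, and let $\eta:=\mathbb E_P[\sum_t\eta_t]$. Then $\mathrm{TV}(P,Q)\le3\eta^{1/3}$.*

*Proof.* We may assume $\eta>0$. Put $\beta:=\eta^{2/3}$. Let $Q'$ follow $Q$ in step $t$ if $\eta_1+\dots+\eta_t\le\beta$, and follow $P$ otherwise. Backward induction on $t$ gives $\sum\sqrt{PQ'}\ge1-\beta/2$, so $\mathrm{TV}(P,Q')\le\sqrt\beta$. Moreover, by Markov's inequality,
$$\mathrm{TV}(Q',Q)\le Q'\Big(\sum_t\eta_t>\beta\Big)\le\eta/\beta+\sqrt\beta.$$
Adding the two bounds proves the claim. □

## 3. The Best Operator for a Gap

In this section we identify the best operator for every high pair. The result extends Theorem 1 and Corollary 1 of [12], which treat gaps of logarithmic length near level $3n/4$.

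**Theorem 1.** *Let $(a,b)$ be high, and write $c$, $\kappa$ and $R$ for the values at $(a,b)$.*

*(a) $|\kappa-k^*|\le2+1/(2\theta^2)=O(1)$. If $d=1$, then $\kappa=1$.*

*(b) If $\sigma\to\infty$, $k\equiv d\pmod 2$ and $|k-k^*|=o(\sigma)$, then*
$$1/P_k(a,b)=(1+o(1))\sqrt{2\pi}\,\sigma R=(1+o(1))\,c.$$

*(c) $R\le c\le\min\{n,2^d\}R$ and $c=\Theta((1+\sigma)R)$.*

*Proof.* (a) Suppose that $P_k(a,b)>0$ and $K:=k+2\le k^*-1/(2\theta^2)$. Then $j\ge1$, because $k^*\le n-D$. We have $d^2=(\theta k^*)^2\ge\theta^2K^2+K$, so $\psi_d(K)\le1-\theta^2$. We also have $D<\theta M$, so $\psi_D(M)>1-\theta^2$. By (2), $k$ is not optimal.

The last expression in (1) is symmetric under exchanging $(k,d,i)$ with $(M,D,j)$, and this exchange maps $k^*$ to $n-k^*$. Hence no $k\ge k^*+2+1/(2\theta^2)$ is optimal either. If $d=1$, then $\psi_1(k+2)>1\ge\psi_D(M)$, because $D^2\ge n$. So the ratio (2) is always below $1$.

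(b) Let $p:=k/n$ and $\mathrm{bin}(N,l):=\binom Nlp^l(1-p)^{N-l}$. Then
$$P_k(b,a)=\frac{\mathrm{bin}(n-b,i)\,\mathrm{bin}(b,k-i)}{\mathrm{bin}(n,k)}.$$
Since $\sigma^2\le k^*$, we have $k=(1+o(1))k^*$, and the three binomial distributions have variance at least $(1-o(1))\sigma^2$. Each is evaluated within $|i-p(n-b)|=\theta|k-k^*|/2=o(\sigma)$ of its mean. The de Moivre–Laplace theorem gives
$$P_k(b,a)=\frac{1+o(1)}{\sqrt{2\pi p(1-p)b(n-b)/n}}=\frac{1+o(1)}{\sqrt{2\pi}\,\sigma}.$$
Now apply (4). By (a), the estimate holds in particular for $k=\kappa$.

(c) The bound $c\ge R$ follows from (4). If we flip all bits of a solution on level $b$ one at a time in random order, we must pass through level $a$. Hence $\sum_{k=1}^nP_k(b,a)\ge1$, and $c\le nR$. Next,
$$P_d(b,a)=\prod_{l=0}^{d-1}\Big(1-\frac{n-b}{n-l}\Big),$$
and every factor is at least $1/2$. The product is therefore at least $2^{-d}$, and also at least $e^{-O(d(n-b)/n)}=e^{-O(\sigma^2)}$. This gives $c\le2^dR$, and $c=O(R)$ for bounded $\sigma$. For large $\sigma$ we use (b). □

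The cost grows geometrically when either end of the gap is moved outwards.

**Lemma 2.** *If $(a,b)$ is high and $d\ge2$, then*
$$c(a,b)\ge\frac{a-1}{n-b+1}\,c(a,b-1)\qquad\text{and}\qquad c(a,b)\ge\frac{a-1}{n-a}\,c(a+1,b).$$
*Both factors are at least $1+\varepsilon$.*

*Proof.* Let $k=\kappa(a,b)$, so that $k\le n/2$ by Theorem 1(a). We claim that $d/k\ge D/(M+2)$. This is clear if $i=0$. Otherwise, optimality and (2) give $\psi_D(M+2)\ge\psi_d(k)$, and the claim follows because $k\le M+2$. The claim is equivalent to $\frac{k-i}k\ge\frac{D+j+1}{M+2}$. By (1) and $j\le n-b$,
$$\frac{P_{k-1}(a,b-1)}{P_k(a,b)}=\frac{k-i}k\cdot\frac{M+1}{j+1}\ge\frac{M+1}{M+2}\cdot\frac{a+1}{n-b+1},$$
$$\frac{P_{k-1}(a+1,b)}{P_k(a,b)}=\frac{k-i}k\cdot\frac{M+1}{D+j+1}\cdot\frac{a+1}{n-a}\ge\frac{M+1}{M+2}\cdot\frac{a+1}{n-a}.$$
Finally, $M\ge n/2$ implies $\frac{M+1}{M+2}(a+1)\ge a-1$. □

An improving step may land on any of several levels, but one operator reaches levels of one parity only. For $a\ge a_0$ and a non-empty set $B\subseteq[a+1..n]$, we therefore define $c(a,B)$ by
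$$\frac1{c(a,B)}:=\max\Big\{\sum_{b\in B,\ b\text{ even}}\frac1{c(a,b)},\ \sum_{b\in B,\ b\text{ odd}}\frac1{c(a,b)}\Big\}.$$
A parity that attains the maximum is called *leading*.

Whenever a pair $(a,B)$ is given, we write $b:=\min B$, $d:=b-a$, $c:=c(a,b)$ and $\ell:=\log c$. Then $1\le\ell\le n$, and Lemma 2 gives
$$d=O(\ell)\qquad\text{and}\qquad\Omega(c)\le c(a,B)\le c.\tag{5}$$
We call $(a,B)$ *steep* if $n-b\le n/\log^5\ell$, and *shallow* otherwise. The next lemma shows that one operator is nearly optimal for all the relevant levels at once.

**Lemma 3.** *The following holds as $c\to\infty$. If $(a,B)$ is steep, then $c(a,B)=(1-o(1))c$. If $(a,B)$ is shallow, $|k-k^*(a,b)|\le\log\ell$ and $a+k$ has leading parity, then RLS$_k$ moves from $a$ into $B$ with probability $(1-o(1))/c(a,B)$.*

*Proof.* In the steep case, Lemma 2 gives $\sum_{b'>b}1/c(a,b')=o(1/c)$.

In the shallow case, $P_d(a,b)\ge((n-b)/n)^d$ implies $\ell\le5d\log\log\ell$. Also $n-b\ge2\log\ell$, because $n\ge\ell$. Hence every level $b'\in[b,b+\log\ell]$ satisfies
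$$\sigma^2(a,b')=\Omega(d/\log^5\ell)=\Omega(\sqrt\ell).$$
The function $k^*(a,\cdot)$ has bounded derivative, so $|k-k^*(a,b')|=O(\log\ell)=o(\sigma(a,b'))$. By Theorem 1(b), $P_k(a,b')=(1-o(1))/c(a,b')$ for all such $b'$ with the parity of $a+k$. By Lemma 2, the levels above $b+\log\ell$ contribute only $o(1/c)$ to $1/c(a,B)$. □

## 4. Using the Optimal Operators

We now determine the best runtime that the low-level heuristics allow. For $f\in\mathcal G_\varepsilon$ with support $S$, let
$$c_s:=c(s,S\cap[s+1..n])\qquad\text{and}\qquad\Phi(f):=\sum_{s\in S,\ a_0\le s<n}c_s.$$
The sum $\Phi(f)$ is a fitness-level bound. To show that it is tight, we must rule out any benefit from skipping local optima. Put $\delta(v,s):=\prod_{l=v}^{s-1}\frac{n-l}{l-1}$.

**Lemma 4.** *Let $(s,b)$ be high and $v\le s$. For every $k$,*
$$P_k(v,b)\,c(s,b)\le\begin{cases}\delta(v,s)\le1&\text{if }v\ge(1+\varepsilon)n/2,\\ 1/n&\text{if }|v-n/2|<\varepsilon n/2.\end{cases}$$

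*Proof.* In the first case, apply the second inequality of Lemma 2 repeatedly, with $\varepsilon/2$ in place of $\varepsilon$. In the second case, (4) and Theorem 1(c) give $P_k(v,b)\,c(s,b)\le n\binom ns/\binom nv=e^{-\Omega(n)}$. □

**Theorem 2.** *For every $f\in\mathcal G_\varepsilon$, we have $\mathrm{OPT}(f)=(1\pm o(1))\Phi(f)$ and $\Phi(f)=\Omega(n\log n)$.*

*Proof.* Let $s<s'$ be consecutive in $S$ with $s\ge a_0$. By Lemma 2, $c(s,l+1)\ge(s-1)/(n-l)$ for $s\le l<s'$, and these costs grow geometrically in $l$. Hence $\sum_{l=s}^{s'-1}n/(n-l)=O(c_s)$. Summing over $s$ gives $\Phi(f)=\Omega(n\log n)$.

*Upper bound.* After one application of RLS$_n$, the current level lies in $S$. From then on, use on each level the operator that is most likely to improve. A level below $a_0$ takes expected time $O(1)$. By Lemma 3 and (5), for every $\eta>0$ there is a constant $C_\eta$ such that a level $s\ge a_0$ takes expected time at most $(1+\eta)c_s+C_\eta$. The total is $(1+\eta)\Phi(f)+O(C_\eta n)$, and $n=o(\Phi(f))$.

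*Lower bound.* Let $K:=\sqrt{\log n}$, and call a level $s\in S\cap[a_0..n-1]$ *hard* if $c_s\ge K$. Let $s$ be hard, with successor $s'=s+d$ in $S$. Then $1/\delta(s,s')\ge(1+\varepsilon)^d$. Theorem 1(c) also gives
$$1/\delta(s,s')\ge2^{-d}R(s,s')\ge4^{-d}K.$$
Together, these bounds imply $\delta(s,s')\le K^{-\beta}$ for a constant $\beta>0$.

Let the potential $\Psi(v)$ of level $v$ be the sum of $c_s$ over all hard $s\ge v$. With probability $1-o(1)$, the initial level differs from $n/2$ by less than $\varepsilon n/2$. In that case the initial potential is at least $\Phi(f)-Kn=(1-o(1))\Phi(f)$, and the level stays in $S$ and never decreases. From level $v$, the expected decrease of $\Psi$ under RLS$_k$ is
$$\sum_{s\ge v,\ s\text{ hard}}c_s\sum_{b\in S,\ b>s}P_k(v,b).$$
Only one parity of $b$ contributes. If $v<(1+\varepsilon)n/2$, Lemma 4 bounds the term of each $s$ by $1/n$, so the sum is at most $1$. Otherwise it bounds the term of $s$ by $\delta(v,s)$. For the $m$-th hard level counted from $v$, this is at most $K^{-\beta(m-1)}$. The expected decrease is therefore at most $1/(1-K^{-\beta})=1+o(1)$, and the additive drift theorem completes the proof. □

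**Corollary 1.** *We have $\mathrm{OPT}(\mathrm{Jump}_m)=(1\pm o(1))\binom nm$ for $2\le m\le(1/2-\varepsilon)n$, and*
$$\mathrm{OPT}(\mathrm{TwoRates})=(1\pm o(1))\sqrt{\pi/6}\cdot n^{\log9+1/2}/\sqrt{\log n}.$$

*Proof.* For Jump$_m$, we have $c_{n-m}=\binom nm$, and the other terms sum to $O(n\log n)$. Each long gap of TwoRates has $R=(1+o(1))n^{\log9}$ and $\sigma^2=(3/4+o(1))\log n$. There are $(1+o(1))\sqrt n/(3\log n)$ of them. All but at most one are followed by another gap, so $c_s=(1+o(1))\sqrt{2\pi}\sigma R$ for these. The remaining terms are of lower order. □

## 5. Using the Complete Heuristic Set

We now turn to hyper-heuristics that have to find the right operators themselves. The main result of the paper is the following.

**Theorem 3.** *On every $f\in\mathcal G_\varepsilon$, the expected runtime of TG is at most $(2+o(1))\,\mathrm{OPT}(f)$. If every gap of $f$ ends at a level of at least $n-n/\log^5n$, it is at most $(1+o(1))\,\mathrm{OPT}(f)$.*

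We bound the time for one improvement in three lemmata and then sum over the levels. Afterwards we show that the constant $2$ is optimal. The first lemma uses only the exploration steps, and holds for every fitness function.

**Lemma 5.** *Suppose that RLS$_k$ improves the current solution with probability at least $p$, and let $L:=2k^2/p$. From the start of period $r$, the expected time to an improvement is $O(2^r+L\log L)$.*

*Proof.* Each exploration step succeeds with probability at least $1/L$. For a sufficiently large constant $C$, every period with $\tau\ge CL\log L$ therefore fails with probability at most $1/4$. A period has at most $3\tau$ steps and $\tau$ doubles, so the expected time is bounded by a convergent geometric series. □

For the next two lemmata, let $f\in\mathcal G_\varepsilon$, let the current level be $a\in S\cap[a_0..n-1]$, and let $B:=S\cap[a+1..n]$. We use $b,d,c,\ell$ as in Section 3. We imagine that all periods are carried out in full from the current solution. The periods are then independent, and we wait for the first improving offspring.

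Put $\lambda:=\log^{3/2}\ell$, and call a period *critical* if $c/\lambda\le\tau\le\lambda c$. As $c\to\infty$, a critical period has
$$r=(1+o(1))\ell,\qquad m=c^{1-o(1)},\qquad w=(1+o(1))\log^2\ell.$$
In particular, $w/\lambda\to\infty$.

**Lemma 6.** *As $c\to\infty$, the probes of a critical period lead to the following outcome with probability at least $1-c^{-1/5}$. One of RLS$_k$ and RLS$_{k'}$ moves from $a$ into $B$ with probability $(1-o(1))/c(a,B)$, and both do so if $(a,B)$ is steep.*

*Proof.* The number $N$ of ties is binomially distributed with mean $mq(a)=\Theta(m(n-a)/n)$.

If $d=1$, then $c=n/(n-a)$, the pair $(a,B)$ is steep, and $\mathbb E[N]\le c^{o(1)}$. By Markov's inequality, $N<\tau^{1/3}$ with probability at least $1-c^{-1/3+o(1)}$. Then $k=k'=1$, and Lemma 3 gives the claim.

Now let $d\ge2$. Then $c\ge R(a,a+2)\ge(n/(2(n-a)))^2$, so $\mathbb E[N]\ge c^{1/2-o(1)}$. Put $\gamma:=c^{-1/8}$. By Chebyshev's inequality, $|N/m-q(a)|\le\gamma q(a)$ with probability at least $1-c^{-1/4+o(1)}$. Assume that this holds. Then $N\ge\tau^{1/3}$, and
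$$2\gamma\ge\frac{|q(\hat a)-q(a)|}{q(a)}=\frac{|\hat a-a|(\hat a+a-n)}{a(n-a)}\ge\frac{\varepsilon|\hat a-a|}{n-a}.\tag{6}$$
In particular, Section 3 applies to $\hat a$ with $\varepsilon/2$ in place of $\varepsilon$.

We claim that, for all gap lengths $d'=O(\ell)$ and strengths $l=O(\ell)$,
$$P_l(\hat a,\hat a+d')=(1+o(1))P_l(a,a+d').\tag{7}$$
This is trivial if $\hat a=a$. Otherwise (6) gives $n-a=\Omega(c^{1/8})$, which is much larger than $\ell$. The first expression in (1) depends on $a$ through $l$ linear factors. By (6), each changes by a factor $1+O(\gamma)$ when $a$ is replaced by $\hat a$, which proves (7).

Let $\hat c(d'):=c(\hat a,\hat a+d')$. By (5), (7) and Theorem 1(a), $\hat c(d')=(1+o(1))c(a,a+d')$ for $1\le d'\le d+1$, where either side is defined whenever the other is. Hence $d\in W$.

*Steep case.* By Lemma 2, the ratios $\hat c(d)/\hat c(d-1)$ and $\hat c(d+1)/\hat c(d)$ are $\Omega(\log^5\ell)$ where defined, and so they exceed $w^2$. Thus $W=\{d\}$ and $k'=k=\kappa(\hat a,\hat a+d)$. By (7), $P_k(a,b)=(1+o(1))/c$, and Lemma 3 gives the claim.

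*Shallow case.* By Lemma 2, $d-\min W=O(\log w)$. The function $k^*=nd/(2a+2d-n)$ has partial derivatives $O(1)$ in $d$ and $O(d/n)$ in $a$. By Theorem 1(a) and (6),
$$|k-k^*(a,b)|=O(\log w+\gamma d)=o(\log\ell).$$
By Lemma 3, it remains to show that $a+k$ or $a+k'$ has leading parity. This is clear if $|W|\ge2$. If $W=\{d\}$, then $a+k$ has the parity of $b$. In that case either $b=n$ or $\hat c(d+1)>\tau w\ge cw/\lambda$. Thus $\sum_{b'>b}1/c(a,b')=o(1/c)$, and the parity of $b$ is leading. □

**Lemma 7.** *Starting with $r=1$, TG leaves level $a$ in expected time $O(\ell^3c)$. As $c\to\infty$, this time is at most $(2+o(1))c(a,B)$, and at most $(1+o(1))c(a,B)$ if $(a,B)$ is steep.*

*Proof.* The first claim is Lemma 5 with $k=\kappa(a,b)=O(\ell)$ and $p=1/c$.

For the second, call a critical period *accurate* if it has the outcome of Lemma 6. The following three contributions to the expected time are $o(c)$.

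- The periods before the critical ones take $O(c/\lambda)$ steps.
- Exploring and probing in the critical periods take $O(\lambda c/\ell)$ steps.
- The inaccurate critical periods take $O(\lambda c^{4/5})$ steps in expectation.

The last critical period has $\tau>\lambda c/2$. It therefore fails with probability at most $c^{-1/5}+e^{-\Omega(\lambda)}=o(\ell^{-3})$. If it fails, the remaining expected time is $O(\ell^3c)$ by Lemma 5. So the later periods also contribute $o(c)$.

Finally, consider the aiming steps of accurate critical periods. Given the past, each pair of them succeeds with probability at least $(1-o(1))/c(a,B)$, and in the steep case each single step does. Their expected number until the first improvement is thus at most $(2+o(1))c(a,B)$, respectively $(1+o(1))c(a,B)$. By (5), the $o(c)$ terms are negligible. □

*Proof (of Theorem 3).* After line 1, the current level lies in $S$. Each level of $S$ is entered at most once, and always with $r=1$. By Lemma 5, a level below $a_0$ takes expected time $O(1)$. By Lemma 7, for every $\eta>0$ there is a constant $C_\eta$ such that a level $s\ge a_0$ takes expected time at most $(2+\eta)c_s+C_\eta$. Summing over the levels and applying Theorem 2 proves the first claim.

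Under the additional assumption, every pair $(a,B)$ with sufficiently large $c$ is steep. For $d=1$ this always holds, and for $d\ge2$ it follows from $\ell\le n$. Hence $2+\eta$ can be replaced by $1+\eta$. □

The factor $2$ is the price of trying both parities. We now show that it cannot be avoided, even by an SHH that sees exact fitness values and is designed for just two functions.

**Theorem 4.** *Let $\varepsilon\le1/10$. There are $f_0,f_1\in\mathcal G_\varepsilon$ such that every SHH has expected runtime at least $(2-o(1))\,\mathrm{OPT}(f_\iota)$ on $f_\iota$ for some $\iota\in\{0,1\}$.*

*Proof.* Let $\varphi$ be the golden ratio, $a:=\lfloor n/\varphi\rfloor$, $g:=\lceil\log n\rceil$ and $b:=a+2g$. Both supports contain $[0..a]\cup[b+g..n]$. In addition, $S_0$ contains $b$, and $S_1$ contains the levels $b+1,b+3,\dots$ below $b+g$.

Let $c:=c(a,b)$. Since $a/(n-a)=\varphi+O(1/n)$, Theorem 1 gives $c=\Theta(\varphi^{2g}\sqrt g)=\Omega(n^{1.3})$, and $c(a,b+l)=(1+o(1))\varphi^lc$ for fixed $l$. We have $\varphi^{-1}+\varphi^{-3}+\dots=1$. Bounding the tails by Lemma 2, we obtain $c_a=(1+o(1))c$ for both functions. The other terms of $\Phi$ sum to $O(n\log n)$, so both optima are $(1\pm o(1))c$.

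Consider one step with RLS$_k$ from a level $v$ with $(1-\varepsilon)n/2<v\le a$. Let $G$ be the probability that the offspring lies above level $a$. Let $p_\iota$ be the probability that it lies above level $a$ and in $S_\iota$. Only one parity can be reached, so Lemma 4 gives
$$p_0+p_1\le(1+o(1))/c.$$
For target levels above $a$ we have $D=\Omega(n)$, so the ratio (3) is $1-\Omega(1)$. Hence $p_0+p_1\le e^{-\Omega(g)}G$.

Each fitness value in $[0..a]$ is observed with the same probability on both functions. The value $-1$ is observed with probability $G-p_\iota$ on $f_\iota$. The geometric means of the two probabilities, summed over all these observations, give
$$1-G+\sqrt{(G-p_0)(G-p_1)}\ge1-(1+o(1))\frac{p_0+p_1}2\ge1-\frac{1+o(1)}{2c}.$$

Now consider the records $h$ of operators and fitness values over $t$ steps in which the initial level differs from $n/2$ by less than $\varepsilon n/2$ and no fitness value exceeds $a$. Let $L_\iota(h)$ be the probability of $h$ on $f_\iota$, and let $T_\iota$ be the runtime on $f_\iota$. Given the record so far, the next operator has the same distribution on both functions. Induction on $t$ therefore yields
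$$\frac{\Pr[T_0>t]+\Pr[T_1>t]}2\ge\sum_h\sqrt{L_0(h)L_1(h)}\ge(1-o(1))\Big(1-\frac{1+o(1)}{2c}\Big)^t.$$
Summing over $t$ gives $(\mathbb E[T_0]+\mathbb E[T_1])/2\ge(2-o(1))c$. □

## 6. Using Improvements as the Only Feedback

In this section we show that no improvement-driven SHH comes close to Theorem 3, however much it remembers.

**Theorem 5.** *For every improvement-driven SHH there is a function $f\in\mathcal G_\varepsilon$ with at most one gap on which its expected runtime is $\Omega(n^{1/3}/\log^4n)\cdot\mathrm{OPT}(f)$.*

Such an SHH learns nothing while it waits on a local optimum. It can, however, estimate its position from its gains on the way up. We show in two lemmata that an SHH that is efficient on OneMax cannot make this estimate precise enough. We then construct many gaps that it cannot tell apart and that require different operators.

For a fixed $k$, let $\Gamma_v$ denote the gain of RLS$_k$ from level $v$ on OneMax.

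**Lemma 8.** *Let $u:=2v-n\ge2\sqrt n$ and $y:=n-v\ge1$. For every $k$, the gain $\Gamma_{v+1}$ is stochastically dominated by $\Gamma_v$, and*
$$H^2(\Gamma_v,\Gamma_{v+1})=O(n^{-5})+O\Big(\frac{n\log^4n}{uy^2}\Big)\,\mathbb E\big[\min\{\Gamma_v,n/u\}\big].$$

*Proof.* Let $M:=n-k$ and $m:=\min\{k,M\}$. If $m=0$, both gains are zero, so assume $m\ge1$. Let $p_d:=\Pr[\Gamma_v=d]$, $p'_d:=\Pr[\Gamma_{v+1}=d]$ and $\alpha:=ku/n$. For $d\ge1$, we have $p'_d=0$ if $p_d=0$. Otherwise, with $k=d+2i$, equation (1) gives $p'_d=(1-\rho_d)p_d$, where
$$0\le\rho_d=1-\frac{y-d-i}y\cdot\frac{v+1}{v+1-i}=\frac{n(d+\alpha)/2+d+i}{y(v+1-i)}\le\frac{2n(d+\alpha)}{yM}.$$
Here we used $d+i\le n/2$ and $v-i\ge M/2$. This proves the domination.

Since $v\ge y$, we have $P_k(v,v-d)\ge P_k(v,v+d)$, so $p_0\ge1/2$. Therefore $(\sqrt{p'_0}-\sqrt{p_0})^2\le(\sum_{d\ge1}p_d\rho_d)^2$, and the Cauchy–Schwarz inequality gives
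$$H^2(\Gamma_v,\Gamma_{v+1})\le2\sum_{d\ge1}p_d\rho_d^2.$$

The change of level has mean $-\alpha$. Let $t:=\sqrt{10m\ln n}$. By Hoeffding's inequality, applied to the flipped or to the unflipped bits, the values $d$ with $d+\alpha\ge t$ have total probability at most $n^{-5}$. As $\rho_d\le1$, we are done if $\alpha\ge t$.

So assume $\alpha<t$, and let $g:=m/t=t/(10\ln n)$. From $\alpha^2<10k\ln n$ we get $k<10(n/u)^2\ln n$, and hence $g\le n/u$. We also have $M\ge n/(10\ln n)$. Indeed, if $M<n/2$, then $10M\ln n>\alpha^2>u^2/4\ge n$. It follows that
$$H^2(\Gamma_v,\Gamma_{v+1})=O(n^{-5})+O(g^2y^{-2}\log^4n)\Pr[\Gamma_v>0].$$

It remains to show that $g\Pr[\Gamma_v>0]=O(\mathbb E[\min\{\Gamma_v,n/u\}])$. This is clear if $g\le12$, so let $g>12$. We have $u/M=\alpha n/(kM)\le2\alpha/m<2/g$. For $1\le d\le2g$ we also have $2d+2\le t$. By (3) with $D=u+d$,
$$p_d\ge p_{d+2}\ge\Big(1-\frac{2d+2}k-\frac{2u+2d+2}M\Big)p_d\ge\Big(1-\frac6g\Big)p_d.$$
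Thus the values $p_d$ with $1\le d\le2g$ and $d\equiv k\pmod2$ are within a constant factor of each other. Hence $\Pr[\Gamma_v\ge g]=\Omega(\Pr[\Gamma_v>0])$. The claim follows because $g\le n/u$. □

For the rest of the section, fix an improvement-driven SHH and let
$$z:=\lceil n^{2/3}\rceil,\qquad\Delta:=\lfloor n^{1/3}/\log^3n\rfloor,\qquad I:=[n-z-\Delta\,..\,n-z].$$
We condition on the initial level lying in $J:=[n/2+\sqrt n,\ n/2+2\sqrt n]$, which has probability $\Omega(1)$. A *history* is a sequence of operators and gains. For $a\in I$, let $\mu_a(h)$ be the probability that the run on OneMax arrives exactly on level $a$ within $n^3$ steps and has history $h$ on arrival.

**Lemma 9.** *Uniformly for $a,a'\in I$, we have $\sum_h|\mu_a(h)-\mu_{a'}(h)|=o(1)$. If the expected runtime of the SHH on OneMax is at most $n^2$, then $\sum_h\mu_a(h)\ge1/16$ for all $a\in I$.*

*Proof.* Let $a'=a+s$ with $0\le s\le\Delta$. The law of the initial level is unimodal with maximum $O(n^{-1/2})$. Shifting it by $s$ therefore changes it by $O(s/\sqrt n)=o(1)$ in total variation. So it suffices to compare the histories of two runs started on the levels $v_0\in J$ and $v_0+s$. We stop both runs when the total gain reaches or exceeds $a-v_0$, or after $n^3$ steps.

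Given the same history, the two runs are on levels $v_t$ and $v_t+s$, and they choose the next operator from the same distribution. Write $u_t:=2v_t-n$ and $y_t:=n-v_t>z$. We apply Lemma 8 to the $s$ intermediate shifts, together with the domination and the triangle inequality for $H$. The quantity $\eta$ of Lemma 1 then satisfies
$$\eta=O(\Delta^2n^{-2})+O(\Delta^2\log^4n)\,\mathbb E\Big[\sum_t\frac n{u_ty_t^2}\min\{v_{t+1}-v_t,\ n/u_t\}\Big].$$

We bound the sum along every run. If $u_t\le n/2$, then $y_t\ge n/4$ and $n/u_t\le u_t$, so the term is at most $(16/n)\ln(u_{t+1}/u_t)$. These terms sum to $O(\log n/n)$. If $u_t>n/2$, the term is at most $4/y_t^2$, and it is zero unless the level increases. Each level is left at most once, so these terms sum to $O(1/z)$. Hence $\eta=O(\log^{-2}n)$, and Lemma 1 proves the first claim.

For the second claim, Markov's inequality shows that the run finishes within $n^3$ steps with probability $1-O(1/n)$. By (4), a step from $v\ge n/2$ reaches a given level $l\ge\max\{v+15,\min I\}$ with probability at most
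$$\binom nl\Big/\binom n{l-15}=O((z/n)^{15})=O(n^{-5}).$$
By a union bound, with probability $1-O(1/n)$ the run visits at least one of any $15$ consecutive levels of $I$ within $n^3$ steps. So the average of $\sum_h\mu_a(h)$ over $a\in I$ is at least $1/15-o(1)$. By the first claim, these sums differ from each other by $o(1)$. □

*Proof (of Theorem 5).* We have $\mathrm{OPT}(\mathrm{OneMax})=O(n\log n)$. We may therefore assume that the expected runtime of the SHH on OneMax is at most $n^2$.

*The functions.* For $a\in I$, let $b=b(a)$ be the least level above $a$ with $R(a,b)\ge\binom nz$. It exists because $R(a,n)\ge\binom nz$, and by minimality $R(a,b)<n\binom nz$. Moreover,
$$\binom n{n-a}\ge\binom nz\binom n{n-b}\ge\binom n{z+n-b},$$
which implies $n-b\le\Delta$. Let $f_a$ be the function with support $[0..a]\cup[b(a)..n]$.

By the pigeonhole principle, there are a number $Z\ge\binom nz$ and a set $A\subseteq I$ of size $\Omega(\Delta/\log n)$ such that $Z\le R(a,b(a))<2Z$ for all $a\in A$. For these pairs, $\sigma^2=O(z\Delta/n)=o(1)$. Theorems 1 and 2 thus give $\mathrm{OPT}(f_a)=O(Z)$.

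The gap lengths $b(a)-a$ for $a\in A$ are pairwise distinct. Indeed, if $a$ and $a+s$ with $s\ge1$ had the same gap length, then
$$\frac{R(a+s,b+s)}{R(a,b)}=\prod_{l=0}^{s-1}\frac{(b+l+1)(n-a-l)}{(a+l+1)(n-b-l)}\ge\frac z\Delta>2.$$

*No operator serves many of the functions.* Let $p_k(a)$ be the probability that RLS$_k$ improves from level $a$ on $f_a$. By (4) and $n-b\le\Delta$,
$$p_k(a)\le\frac{P_k(b,a)+O(\Delta/n)}Z.$$
The probability $P_k(b,a)$ vanishes unless $k=b-a+2i$ with $0\le i\le n-b$. In that case $k\le2z$, and $i$ zero-bits have to be flipped, so
$$P_k(b,a)\le\binom\Delta i(2z/n)^i\le1/i!.$$
For a fixed $k$, different $a\in A$ give different values of $i$. Therefore
$$\sum_{a\in A}p_k(a)\le\frac{e+o(1)}Z\le\frac3Z.\tag{8}$$

*The waiting time.* Let $t:=\lfloor|A|Z/6\rfloor$. Let $F_a(h)$ be the probability that the SHH, standing on level $a$ of $f_a$ with history $h$, fails to improve in the next $t$ steps. Until it improves, all gains are zero, so the law of its operator sequence depends on $h$ only. By (8) and a union bound, the average of $F_a(h)$ over $a\in A$ is at least $1/2$ for every $h$.

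Fix any $a^*\in I$. By Lemma 9, some $a\in A$ satisfies $\sum_h\mu_{a^*}(h)F_a(h)\ge1/32$, and consequently
$$\sum_h\mu_a(h)F_a(h)\ge1/32-o(1).$$
A run on OneMax that arrives on level $a$ has sampled no higher level, so up to that moment it is also a run on $f_a$. With constant probability, the runtime on $f_a$ is therefore at least
$$t=\Omega(Z\Delta/\log n)=\Omega(n^{1/3}/\log^4n)\cdot\mathrm{OPT}(f_a).\qquad\square$$

## 7. Conclusion and Discussion

We have determined the price that an elitist SHH pays for not knowing the gaps of a function in $\mathcal G_\varepsilon$. It is at most a factor $2+o(1)$, and parity makes this factor necessary when $\varepsilon\le1/10$. No archive is needed to achieve it. If only improvements are observed, the price is at least $n^{1/3-o(1)}$, even with unlimited memory. On these landscapes, the feedback given to the selection mechanism matters more than the size of its memory.

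The results have several limitations. Optimality is relative to elitist algorithms with one solution and unbiased mutation, and non-elitist algorithms can be much faster on Jump [13]. The aiming rule of TG is built on the level structure of the class, and on other functions we guarantee only Lemma 5. Our $o(1)$ terms vanish slowly, and we have not evaluated TG experimentally. Finally, the gap functions used in Theorem 5 have superpolynomial optimal runtime.

Three problems remain open. The first is to determine the exact price of improvement-driven selection, both in general and on functions that can be solved in polynomial time. The second is to allow gaps within distance $o(n)$ of the middle level. The third is to find out whether ties can guide the choice of operator on combinatorial problems, where their frequency no longer identifies a single level.
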